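# Generalization faster than 1/N from all pairs and all k-tuples

Claude

*Autonomous unpublished manuscript*

### A $(V/N)^k$ law for VC classes of difference and signed-sum rules under symmetric log-concave data

**Abstract**
Distance metric learning trains on all pairs of $N$ examples, yet its standard rates are no faster than those for $N$ independent pairs. We show that the additional pairs can square the learning curve. Suppose that the data have a symmetric log-concave density on $\mathbb R^d$ and that similarity rules depend on the difference of two instances. Then, in any class of VC dimension $V$ containing the target, every rule consistent with all pairs has error $\tilde O(d(V/N)^2)$. No smoothness, convexity or margin is required of the loss. The factor $d$ disappears for Gaussian data and for rules of bounded rank. The rate persists under independent Massart noise. For rules that depend on a signed sum of $k$ instances, the error is $(V/N)^k$ up to a factor polynomial in $d\log N$, for each fixed $k$. The dependence $(V/N)^k$ is minimax optimal over VC classes up to these factors. If either symmetry or log-concavity is dropped, the rate can fall to $1/N$ even for metrics on the line. The proofs rest on a covering inequality for sums of log-concave vectors.

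**Keywords** Distance metric learning · Generalization analysis · U-statistics · Log-concave measures

## 1 Introduction

Distance metric learning (DML) fits a dissimilarity such as
$$\mathrm{Dis}_M^2(x,x')=(x-x')^\top M(x-x')$$
to side information about pairs. Given independent examples $z_1,\dots,z_N$ and a pairwise loss $\ell$, the expected and empirical risks are
$$\epsilon(\ell)=\mathbb E\,\ell(z_1,z_2),\qquad \epsilon_N(\ell)=\binom N2^{-1}\sum_{i<j}\ell(z_i,z_j).$$

Ye, Zhan and Jiang (2019) bounded the excess risk of DML by a quantity of order $\epsilon(M^*)/N+1/N^2$, where $\epsilon(M^*)$ is the risk of the optimal metric. They assume a smooth loss, a strongly convex objective and large $N$. Their proof reduces the sample to $\lfloor N/2\rfloor$ disjoint pairs, so the term $1/N^2$ comes from the curvature of the objective and not from the number of pairs. They close by suggesting that pairs should carry more information than their analysis uses.

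We ask whether the pairs themselves can change the exponent of the rate. With disjoint pairs, even a threshold cannot be learned faster than $1/N$. With all pairs there is a different obstruction. A region of probability $1/N$ may contain no example, and it takes part in a fraction of order $1/N$ of all future pairs.

Metrics can avoid this obstruction because they depend only on $x-x'$. A difference formed with a point of the missed region can usually be formed in other ways. We make this quantitative for every symmetric log-concave distribution and obtain three results.

1. For every VC class of $[0,1]$-valued losses that depend on the difference, with high probability and uniformly over the class,
$$\epsilon(\ell)\le \tilde O(d)\,\big[\epsilon_N(\ell)+(V/N)^2\big].$$
The factor $d$ can be replaced by the rank of the losses, or by $\sqrt\kappa$ if the log-density has condition number $\kappa$. Class labels are allowed when the classes are translates of one such distribution, with $N$ scaled by the smallest class probability.
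2. For losses that depend on a signed sum of $k$ instances, the exponent becomes $k$, and the prefactor is raised to a power depending on $k$. Analogy constraints on quadruplets, for example, are learned at rate $N^{-4}$ up to such factors.
3. No learner can improve the dependence $(V/N)^k$ for all VC classes, and neither distributional assumption can be dropped.

We first review related work. We then state the main results and apply them to metrics and to ranking. The proofs, the lower bounds and a discussion follow.

## 2 Related work

General bounds for DML have order $N^{-1/2}$, both for all pairs (Cao et al. 2016) and for independent pairs (Verma and Branson 2015; Alishahi et al. 2023). Ye et al. (2019) adapted the curvature argument of Zhang et al. (2017) to obtain faster rates, and Li and Liu (2021) treated smooth nonconvex objectives under a curvature condition. The $N^{-2}$ rates in these works need a small optimal risk and do not apply to the 0-1 loss.

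For the 0-1 loss, Clémençon et al. (2008) used the Hoeffding decomposition to obtain rates up to order $1/N$ under noise conditions. Papa et al. (2016) showed that all pairs give order $\log N/N$ without a margin condition when pair labels are conditionally independent. This is the closest earlier general result we know. It holds for every distribution, whereas we restrict the distribution and pass below $1/N$. U-process methods also underlie recent analyses of other pairwise problems (Zhou et al. 2023; Thérézien et al. 2026). High-arity PAC theory (Coregliano and Malliaris 2024; Chernikov and Towsner 2025) studies learnability under arbitrary product measures, where the obstruction above remains.

Several ideas in the proofs come from elsewhere. Spread kernels follow the codegree conditions of Janson (1990) and the spread measures used by Frankston et al. (2021). Step 1 of Section 6.3 resembles the marginal vectors of Shapley (1971), and Step 2 uses the transfers of majorization theory. We use isoperimetric inequalities of Lovász and Vempala (2007) and of Cousins and Vempala (2014).

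Theorem 2 below also has relatives. Sharp average-case bounds on the dependence between a sum and its summands are due to Dembo et al. (2001) and Kamath and Nair (2015). For the Gaussian measure, estimates of a similar kind follow from hypercontractivity or from Borell (1985). The dilation inequality of Nazarov et al. (2003) also gives powers of a log-concave measure, for a different operation on sets. We know of no earlier form of Theorem 2 for general log-concave measures.

## 3 Analysis of learning from all tuples

### 3.1 Preliminaries

The symbols $C$ and $C_k$ denote constants that are absolute or depend only on $k$. They may change between lines. The notation $\tilde O$ hides logarithmic factors. We assume the usual measurability conditions and ignore null sets.

**Data.** An example is $z=(x,y)$ with $x=m_y+\xi$. The label $y$ takes finitely many values, each with probability at least $p$. The class centers $m_y\in\mathbb R^d$ are arbitrary. The vector $\xi$ is independent of $y$, and its law $\mu$ has an even log-concave density. When there are no classes, $p=1$.

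We call $\mu$ *$\kappa$-conditioned* if, after an invertible linear change of variables, its density is $e^{-U}$ with $I\preceq\nabla^2U\preceq\kappa I$. Every nondegenerate Gaussian has $\kappa=1$.

**Losses.** Fix $k\ge2$ and signs $\sigma_1,\dots,\sigma_k\in\{-1,1\}$. A *signed-sum loss* has the form
$$\ell(z_1,\dots,z_k)=\varphi\Big(\sum_j\sigma_jx_j;\ y_1,\dots,y_k\Big)\in[0,1].$$
Metric learning is the case $k=2$, $\sigma=(1,-1)$. We write $\epsilon(\ell)$ for the expectation of $\ell$ and $\epsilon_N(\ell)$ for its average over all tuples $i_1<\dots<i_k$ of the sample.

The loss has *rank* at most $r$ if it depends on the signed sum only through a linear map into $\mathbb R^r$. This map may differ between losses, and $r=d$ is always valid. A class $\mathcal F$ has *dimension* at most $V$ if the sets $\{\ell>s\}$, for $\ell\in\mathcal F$ and $s\in[0,1)$, have VC dimension at most $V$. We take $V,r\ge1$ and put
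$$u=V\log N+\log(1/\delta).$$

### 3.2 Risk bounds

**Theorem 1** *Let the data be as in Section 3.1 and let $N\ge2k$. Let $\mathcal F$ be a class of signed-sum losses with dimension at most $V$ and rank at most $r$. Put $\Gamma=r\log N$. If $\mu$ is $\kappa$-conditioned, one may instead put $\Gamma=\sqrt{\kappa\log N}$. For $0<\delta<1$, with probability at least $1-\delta$, every $\ell\in\mathcal F$ satisfies*
$$\epsilon(\ell)\le C_k\,\Gamma^{a_k}\left[\epsilon_N(\ell)+\Big(\frac{u}{pN}\Big)^k\right].\tag{1}$$
*The exponent $a_k$ depends only on $k$, and $a_2=1$.*

**Corollary 1** *In the same setting with $p=1$, let $\mathcal H$ be a class of binary functions of the signed sum, with VC dimension at most $V$ and rank at most $r$. Fix $h^*\in\mathcal H$ and $0<b\le1$. Suppose that, given the examples, the tuples receive independent labels, each agreeing with $h^*$ with probability at least $(1+b)/2$. With probability at least $1-2\delta$, every $\hat h\in\mathcal H$ with the fewest training mistakes satisfies*
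$$\Pr(\hat h\ne h^*)\le C_k\,\Gamma^{a_k}\left[\Big(\frac uN\Big)^k+\frac{u}{b^2N^k}\right].\tag{2}$$

*Remark 1* For noise-free pairs, error $\varepsilon$ is reached with $\tilde O(V\sqrt{\Gamma/\varepsilon})$ examples, compared with the classical $V/\varepsilon$. The learner does not need to know $\mu$, and any consistent hypothesis will do.

*Remark 2* Inequality (2) also bounds the excess 0-1 risk. An $N^{-2}$ rate is therefore possible with a discontinuous loss and an optimal risk bounded away from zero. Theorem 1 does not contain the theorem of Ye et al. (2019), which allows any bounded distribution and has leading constant one. Section 7 shows that the factor multiplying $\epsilon_N$ in (1) cannot be a constant.

The geometric reason for the exponent 2 is the following inequality, which does not need symmetry.

**Theorem 2** *Let $X,X'$ be independent with the same log-concave density on $\mathbb R^d$. Let $\Pr(X\in A)\le a$ with $0<a\le1/2$, and let $w:\mathbb R^d\to[0,1]$. Then*
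$$\mathbb E\,w(X+X')\le C\,L(a)\Big(a^2+\mathbb E\big[w(X+X')\,\mathbf 1\{X\notin A,\ X'\notin A\}\big]\Big),\tag{3}$$
*where $L(a)=d\log(1/a)$. For a $\kappa$-conditioned density one may take $L(a)=\sqrt{\kappa\log(1/a)}$.*

*Remark 3* In particular, if $\Pr(X\in B)\ge1-a$, then
$$\Pr(X+X'\notin B+B)\le C\,d\,a^2\log(1/a).$$
Deleting any fraction $a$ of the points destroys only about a fraction $a^2$ of the sums.

## 4 Applications to distance metric learning

Let $q_{ij}=1$ if $y_i=y_j$ and $q_{ij}=-1$ otherwise. Consider the loss $\phi\big(q_{ij}(\gamma-\mathrm{Dis}^2_M(x_i,x_j))\big)$, where $\phi:\mathbb R\to[0,1]$ is nonincreasing. This includes the 0-1 loss and the truncated hinge and logistic losses. The superlevel sets are halfspaces in the features $q_{ij}$ and $q_{ij}(x_i-x_j)(x_i-x_j)^\top$, so $V=O(d^2)$.

For an empirical minimizer $\hat M$ we have $\mathbb E\,\epsilon_N(\hat M)\le\inf_M\epsilon(M)$. Theorem 1 with $\delta=N^{-2}$ gives
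$$\mathbb E\,\epsilon(\hat M)\le C\,\Gamma\left[\inf_M\epsilon(M)+\Big(\frac{V\log N}{pN}\Big)^2\right].$$
No regularizer or bound on $M$ is needed. For two equally likely Gaussian classes with a common covariance, which is the synthetic distribution of Ye et al. (2019), $p=1/2$ and $\Gamma=\sqrt{\log N}$.

Now let pair labels come from a target rule as in Corollary 1, with fixed $b$ and $\delta$. The table gives the resulting errors up to logarithmic factors. The VC bounds are standard (Goldberg and Jerrum 1995; Bartlett et al. 2019).

| Rule applied to $x-x'$ | $V$ | Symmetric log-concave data | Gaussian data |
|---|---|---|---|
| Full metric | $d^2$ | $d^5/N^2$ | $d^4/N^2$ |
| Diagonal metric | $d$ | $d^3/N^2$ | $d^2/N^2$ |
| Metric of rank $r$ | $rd$ | $r^3d^2/N^2$ | $r^2d^2/N^2$ |
| Diagonal metric with $s$ nonzeros | $s$ | $s^3/N^2$ | $s^2/N^2$ |
| Fixed-depth ReLU network with $W$ weights | $W$ | $dW^2/N^2$ | $W^2/N^2$ |

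These bounds use only the VC dimension and the rank. We do not claim that the dependence on dimension is optimal for each individual class.

## 5 Analysis of ranking and higher-order constraints

A linear ranking rule $\mathbf 1\{\theta^\top(x_1-x_2)>0\}$ has rank one, and these rules have VC dimension at most $d$. The same holds for comparisons of score gaps,
$$\mathbf 1\{\theta^\top(x_1-x_2)>\theta^\top(x_3-x_4)\},$$
which are signed-sum rules with $\sigma=(1,-1,-1,1)$. Corollary 1 gives the following.

**Corollary 2** *Assume symmetric log-concave data and the label model of Corollary 1, with fixed $b$ and $\delta$. Empirical risk minimization learns a linear ranking from all pairs with error $\tilde O((d/N)^2)$. It learns a linear comparison of gaps from all quadruplets with error $\tilde O((d/N)^4)$.*

*Remark 4* Analogy constraints, in the spirit of Hwang et al. (2013), test whether $\mathrm{Dis}^2_M(x_1-x_2,\,x_3-x_4)\le\gamma$. Under the same assumptions they are learned with error $(d\log N)^{O(1)}N^{-4}$. Triplet comparisons of two Mahalanobis distances are not functions of one signed sum and are not covered.

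## 6 Proofs of the theorems

A *kernel* is a function $K$ of $k$ independent, identically distributed variables, with values in $[0,1]$. For $J\subseteq[k]$, its marginal $K_J$ is obtained by integrating out the coordinates outside $J$. Its *mass* is $\mathbb EK=K_\emptyset$. We call $K$ *$n$-spread* if
$$K_J\le n^{|J|}\,\mathbb EK\qquad\text{for all }J\subseteq[k].$$

The first lemma finds a spread kernel inside every event about a sum that is not too rare. The second shows that a sample detects spread kernels.

**Lemma 1** *Let $X_1,\dots,X_k$ be independent with the same log-concave density on $\mathbb R^d$, and let $n\ge4$. Let $\Gamma\ge d\log n$, or $\Gamma\ge\sqrt{\kappa\log n}$ in the $\kappa$-conditioned case. Put $\Lambda=C_k\Gamma^{a_k}$, for suitable constants with $a_2=1$. If $w:\mathbb R^d\to[0,1]$ and*
$$\varepsilon:=\mathbb E\,w(X_1+\dots+X_k)\ge\Lambda n^{-k},$$
*then there is an $n$-spread kernel $K\le w(x_1+\dots+x_k)$ with mass at least $\varepsilon/\Lambda$.*

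**Lemma 2** *There is a constant $A_k\ge2k$ with the following property for any distribution of examples. Let $\Lambda\ge1$ and $1\le n\le N/(A_ku)$. Let $\mathcal S$ be a class of sets of $k$-tuples with VC dimension at most $V$. Suppose that each $S\in\mathcal S$ admits an $n$-spread kernel $K\le\mathbf 1_S$ with $\mathbb EK\ge\Pr(S)/\Lambda\ge N^{-k}$. Then, with probability at least $1-\delta$,*
$$\Pr(S)\le C_k\Lambda\,\epsilon_N(\mathbf 1_S)\qquad\text{for all }S\in\mathcal S.$$

**Proof of Theorem 1** Put $n=N/(A_ku)$. If $pn<4$, then (1) is trivial for large $C_k$. Otherwise let $\Lambda$ be as in Lemma 1, and consider a set $S=\{\ell>s\}$ with $\Pr(S)\ge2\Lambda(pn)^{-k}$.

For a tuple of labels $\mathbf y$, put $\varepsilon_{\mathbf y}=\Pr(S\mid\mathbf y)$. Given $\mathbf y$, membership in $S$ depends only on $\sum_j\sigma_jT\xi_j$. Here $T$ is a surjective linear map onto a space of dimension at most $r$, or the identity in the $\kappa$-conditioned case. Because $\mu$ is symmetric, the vectors $\sigma_jT\xi_j$ have the same log-concave density.

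Whenever $\varepsilon_{\mathbf y}\ge\Pr(S)/2$, Lemma 1 gives a $(pn)$-spread kernel $K^{\mathbf y}$ of mass at least $\varepsilon_{\mathbf y}/\Lambda$. Put $K^{\mathbf y}=0$ for the other label tuples. Together these define a kernel $K\le\mathbf 1_S$ on examples, with
$$\mathbb EK\ge\Pr(S)/(2\Lambda)\ge N^{-k}.$$
Conditioning on $|J|$ labels increases the expectation of a nonnegative variable by a factor of at most $p^{-|J|}$. Hence $K_J\le(pn)^{|J|}p^{-|J|}\mathbb EK$, and $K$ is $n$-spread.

Apply Lemma 2 to these sets, with $2\Lambda$ in place of $\Lambda$. With probability at least $1-\delta$, every superlevel set, of any probability, satisfies
$$\Pr(S)\le C_k\Lambda\,\epsilon_N(\mathbf 1_S)+2\Lambda(pn)^{-k}.$$
Integrating over $s\in[0,1)$ gives (1). □

**Proof of Corollary 1** Condition on the examples. By Hoeffding's inequality, a rule that differs from $h^*$ on $m$ tuples does at least as well as $h^*$ with probability at most $e^{-b^2m/2}$. By Sauer's lemma, $\mathcal H$ has at most $N^{kV}$ patterns on the tuples. So, with probability at least $1-\delta$, every minimizer differs from $h^*$ on at most $2ku/b^2$ tuples. Now apply Theorem 1 to the losses $\mathbf 1\{h\ne h^*\}$, which have dimension at most $V$ and rank at most $2r$. □

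### 6.1 Degrees vary slowly along a fiber

It suffices to prove Theorem 2 and Lemma 1 for densities of two types.

- **Type A:** $e^{-U}$ with $I\preceq\nabla^2U\preceq\kappa I$. Here $L(\tau)=\sqrt{\kappa\log(1/\tau)}$.
- **Type B:** $c\,e^{-t(x)}\mathbf 1_\Omega(x)$ on $\mathbb R^{d+1}$. The set $\Omega$ is open and convex, $t$ is linear, $\inf_\Omega t=0$, and the sublevel sets of $t$ in $\Omega$ are bounded. Here $L(\tau)=d\log(1/\tau)$.

Indeed, any log-concave density $e^{-U}$ on $\mathbb R^d$ is the projection of a type B density. Take $\Omega$ to be the interior of the epigraph of $U-\inf U$, and $t$ the added coordinate. Sets and weights pull back under the projection. Averaging a kernel over the added coordinates preserves its mass, its spread and the bound $K\le w$.

For independent $X,X'$ with such a density, a *fiber* is the set of pairs with a given sum $v$.

**Lemma 3** *Let $0<\eta\le1/2$ and $0<\tau\le1/4$, and put $\rho=\eta/(64L(\tau))$. There is a symmetric function $\omega(x,x')\in[0,1]$ such that the following hold for every $[0,1]$-valued function $w$.*

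*(i) $\mathbb E[w(X+X')(1-\omega(X,X'))]\le\eta\,\mathbb E\,w(X+X')+\tau$.*

*(ii) Define the degree $G(x)=\mathbb E[w(x+X')\omega(x,X')]$ and the fiber measure $m_v(E)=\mathbb E[\omega\mathbf 1_E\mid X+X'=v]$, whose total mass is $|m_v|\le1$. For every fiber and every $\alpha\ge\tau$,*
$$|m_v|\;m_v\big(\alpha<G(X)\le4\alpha\big)\ \ge\ \rho\;m_v\big(G(X)\le\alpha\big)\;m_v\big(G(X)>4\alpha\big).\tag{4}$$

**Proof** We use two published inequalities. In both, $S_1,S_2,S_3$ partition the support of a probability measure $\pi$.

- If the density of $\pi$ is $e^{-|x|^2}$ times a log-concave function, and $S_1,S_2$ are at Euclidean distance at least $\Delta$, then $\pi(S_3)\ge\frac\Delta2\pi(S_1)\pi(S_2)$ (Cousins and Vempala 2014, Theorem 4.4).
- If $\pi$ is log-concave with a convex body as support, and $S_1,S_2$ are at cross-ratio distance at least $\Delta$, then $\pi(S_3)\ge\Delta\,\pi(S_1)\pi(S_2)$ (Lovász and Vempala 2007). For points $e,x,y,e'$ in this order on a chord with endpoints $e,e'$, the cross-ratio distance of $x$ and $y$ is $\frac{|x-y||e-e'|}{|e-x||y-e'|}$.

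Put $s=\log(1/\tau)\ge\log4$. We show that points $x,y$ of a fiber within a suitable distance $\Delta$ satisfy
$$G(y)\ge\tfrac12\big(G(x)-\tau\big).\tag{5}$$
Then $\{G\le\alpha\}$ and $\{G>4\alpha\}$ are at distance at least $\Delta$, and (4) follows by taking $\pi=m_v/|m_v|$. Fibers with $|m_v|=0$ need no argument.

*Type A.* Take $\omega=1$ and $f=e^{-U}$. Smoothness gives
$$f(X'-h)/f(X')\ge\exp\big(\langle\nabla U(X'),h\rangle-\kappa|h|^2/2\big).$$
The left side has mean one for every $h$. Therefore $\langle\nabla U(X'),h\rangle$ is sub-Gaussian with variance proxy $\kappa|h|^2$, and it is below $-\sqrt{2\kappa s}\,|h|$ with probability at most $\tau$.

For $|h|\le\Delta:=1/(4\sqrt{\kappa s})$, the ratio above is thus at least $1/2$ outside an event of probability $\tau$. Since
$$G(x+h)=\mathbb E\big[w(x+X')f(X'-h)/f(X')\big],$$
we obtain (5). The fiber density is proportional to $e^{-U(x)-U(v-x)}$, so the first isoperimetric inequality applies, and $\Delta/2\ge\rho$.

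*Type B.* Put $D=d+1$. Given $X+X'=v$, the vector $X$ is uniform on $\Omega_v=\Omega\cap(v-\Omega)$. This set is bounded, convex and symmetric about $v/2$. Let $\|\cdot\|_v$ be the norm with open unit ball $\Omega_v-v/2$. Define
$$\psi_v(x)=\min\Big\{1,\ \frac D\eta\big(1-\|x-v/2\|_v\big)_+\Big\},\qquad\omega(x,v-x)=\psi_v(x)^{2s}\,\mathbf 1\{t(v)\le4Ds\}.$$
On each fiber, $\omega$ is symmetric and log-concave.

We first prove (i). On each fiber, $\Pr(\psi_v<1)=1-(1-\eta/D)^D\le\eta$. Choose $x_0\in\overline\Omega$ with $t(x_0)=0$. The inclusion $(x_0+\Omega)/2\subseteq\Omega$ gives $\mathbb Ee^{t(X)/2}\le2^D$. Hence
$$\Pr\big(t(X+X')>4Ds\big)\le4^De^{-2Ds}\le\tau,$$
and (i) follows.

For (5), write
$$G(x)=c\int_{v\in2\Omega,\ t(v)\le4Ds}w(v)\,\psi_v(x)^{2s}\,e^{t(x)-t(v)}\,dv.$$
Let $t(v_0)\le4Ds$, and let $x,y\in\Omega_{v_0}$ have cross-ratio distance at most $\Delta:=\eta/(32Ds)$. Put $h=(y-x)/\Delta$. Then $x\pm h\in\overline{\Omega_{v_0}}\subseteq\overline\Omega$. It follows that $|t(h)|\le t(x)\le4Ds$, so $|t(y)-t(x)|\le1/8$.

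Now take any $v$ with $x\in\Omega_v$. The points $v/2\pm h/2$ are the midpoints of $x\pm h$ and $v-x$, so they lie in $\Omega$. Thus $\|h\|_v\le2$, and
$$\psi_v(y)\ge\psi_v(x)-\frac1{16s}.$$
If $\psi_v(x)\ge1/2$, Bernoulli's inequality gives $\psi_v(y)^{2s}\ge\frac34\psi_v(x)^{2s}$. The remaining values of $v$ contribute at most $4^{-s}\le\tau$ to $G(x)$. Since $\frac34e^{-1/8}>\frac12$, we obtain (5). The second isoperimetric inequality applies, and $\Delta\ge\rho$. □

### 6.2 Pairs

**Proof of Theorem 2** Apply Lemma 3 with $\eta=1/2$ and $\tau=a^2$. Define $Q(E)=\mathbb E[w(X+X')\omega\mathbf 1_E]$ and $q=Q(X\notin A,\ X'\notin A)$. Consider the events
$$E_{\rm hi}=\{G(X)>2a,\ G(X')>2a\},\qquad E_{\rm lo}=\{G(X)\le8a,\ G(X')\le8a\}.$$

Partners in $A$ contribute at most $a$ to any degree. A point of degree above $2a$ therefore receives at least half of its degree from outside $A$. This gives $Q(X\notin A,\ G(X)>2a)\le2q$. Also $Q(X\in A,\ G(X)\le8a)\le8a^2$. By symmetry,
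$$Q(E_{\rm hi})\le a^2+4q,\qquad Q(E_{\rm lo})\le16a^2+q.$$

We next show that $\pi(E_{\rm hi}\cup E_{\rm lo})\ge\rho/16$ for every normalized fiber measure $\pi$. There are three cases.

- If $\pi(G(X)\le2a)\le1/4$, symmetry gives $\pi(E_{\rm hi})\ge1/2$.
- If $\pi(G(X)>8a)\le1/4$, symmetry gives $\pi(E_{\rm lo})\ge1/2$.
- Otherwise (4) gives $\pi(2a<G(X)\le8a)\ge\rho/16$, and this event lies in $E_{\rm hi}\cup E_{\rm lo}$.

By Lemma 3(i), the total mass of $Q$ is at least $\frac12\mathbb E\,w(X+X')-a^2$. Integrating over fibers yields
$$\tfrac12\mathbb E\,w(X+X')-a^2\le\frac{16}\rho\,(17a^2+5q).$$
Since $\omega\le1$ and $L(a^2)\le2L(a)$, this proves (3). □

**Proof of Lemma 1 for $k=2$** Put $a=2/n$ and $m=\varepsilon/(2CL(a))$, with $C$ from (3). For a suitable $C_2$ we have $m\ge a^2$ and $m\ge\varepsilon/\Lambda$. By (3), deleting any set of probability at most $a$ leaves pairs of total $w$-mass at least $m$.

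Among symmetric kernels $K\le w$ with $K_{\{1\}}\le nm$, choose one of maximal mass. It exists by weak compactness in $L^2$. Let $A=\{K_{\{1\}}>nm/2\}$. Then $K=w$ on $A^c\times A^c$, since otherwise we could add a small multiple of $(w-K)\mathbf 1_{A^c\times A^c}$.

If $\mathbb EK<m$, Markov's inequality gives $\Pr(A)\le a$, and so $\mathbb EK\ge m$, a contradiction. Hence $\mathbb EK\ge m$. Finally, $K_{\{1\}}\le n\,\mathbb EK$ and $K\le1\le n^2\,\mathbb EK$, so $K$ is $n$-spread. □

### 6.3 Tuples of any size

**Proof of Lemma 1 for $k\ge3$** Consider vectors $\nu\in(0,2k/\varepsilon]^k$ with product $1/\varepsilon$, and write $\nu_J=\prod_{j\in J}\nu_j$. For $\lambda\ge1$, call $\nu$ *$\lambda$-attainable* if some kernel $K\le w$ satisfies
$$\mathbb EK\ge\varepsilon/\lambda,\qquad K_J\le\lambda\varepsilon\nu_J\quad\text{for all }J\subseteq[k].\tag{6}$$
Informally, $\nu_j$ is the number of examples needed in position $j$. We find one attainable vector and then equalize its entries.

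**Step 1: a starting vector.** Let $g_j=\mathbb E[w\mid X_1,\dots,X_j]$, so that $g_0=\varepsilon$. Each event $\{g_j\le\varepsilon/(2k)\}$ has $w$-mass at most $\varepsilon/(2k)$. By the pigeonhole principle there are dyadic numbers $c_1,\dots,c_{k-1}\in(\varepsilon/(2k),1]$ such that
$$K=w\prod_{j=1}^{k-1}\mathbf 1\{c_j/2<g_j\le c_j\}$$
has mass at least $\frac\varepsilon2\big(\log_2(4k/\varepsilon)\big)^{1-k}$.

Put $c_0=\varepsilon$, $c_k=1$ and $\nu_j=c_j/c_{j-1}$. Then $K=\prod_{j=1}^k\chi_j$, where
$$\chi_j=\mathbf 1\{g_{j-1}\le c_{j-1},\ g_j>c_j/2\}\quad(j<k),\qquad\chi_k=w\,\mathbf 1\{g_{k-1}\le c_{k-1}\}.$$
The factor $\chi_j$ depends on the first $j$ variables, and its integral over $X_j$ is at most $2/\nu_j$ by Markov's inequality. Bound $\chi_j$ by one for $j\in J$, and integrate the other variables in decreasing order of index. This gives $K_J\le2^k\varepsilon\nu_J$. Since $\varepsilon\ge n^{-k}$, the vector $\nu$ is $C_k\Gamma^{2k}$-attainable.

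**Step 2: a transfer.** Suppose that $\nu$ is $\lambda$-attainable, with kernel $K$ and $\nu_1\ge\nu_2$. Replace these two entries by any $\nu_1',\nu_2'\in[\nu_2,\nu_1]$ with the same product. We claim that the new vector $\nu'$ is $C_k\Gamma\lambda^5$-attainable.

Apply Lemma 3 with $\eta=1/(8\lambda)$ and $\tau=\varepsilon/(8k\lambda)$. Then $L(\tau)\le C_k\lambda\Gamma$, so $1/\rho\le C_k\lambda^2\Gamma$. Put
$$\beta=2^{k+3}\lambda^3/\rho,\qquad B=2^k\beta,\qquad R=\{3,\dots,k\}.$$
Average $K$ over the fibers of the first two variables:
$$\bar K(v,x_R)=\mathbb E[K\mid X_1+X_2=v,\ X_R=x_R],\qquad K'=\bar K(x_1+x_2,x_R)\,\omega(x_1,x_2).$$
Then $K'\le w$. The marginal bound in (6) holds for $K'$ whenever $J$ contains both or neither of $1,2$.

For $J\subseteq R$, let $F_J(x)=K'_{J\cup\{1\}}(x,x_J)$. By symmetry, this function also gives $K'_{J\cup\{2\}}$. Suppressing the dependence on $x_R$, put
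$$G(x)=\sum_{J\subseteq R}\frac{F_J(x)}{\varepsilon\nu_J}.$$
For fixed $x_R$, this is the degree associated with the weight
$$v\longmapsto\sum_{J\subseteq R}\frac{\mathbb E[\bar K(v,X_R)\mid X_J=x_J]}{\varepsilon\nu_J}\ \le\ 2^k\lambda\nu_1\nu_2.$$
After rescaling, (4) applies to $G$ at every level $\alpha\ge2^k\lambda\nu_1\nu_2\tau$. This includes $\alpha=B\nu_1'$, because $\nu_2'\tau\le1$ and $\beta\ge\lambda$. Define
$$E_{\rm hi}=\{G(X_1)>B\nu_1',\ G(X_2)>B\nu_2'\},\qquad E_{\rm lo}=\{G(X_1)\le4B\nu_1',\ G(X_2)\le B\nu_2'\}.$$

*(a) Both degrees are rarely high.* On $E_{\rm hi}$ there are $I,J\subseteq R$ with
$$F_I(X_1)>\beta\varepsilon\nu_I\nu_1',\qquad F_J(X_2)>\beta\varepsilon\nu_J\nu_2'.\tag{7}$$
Given $X_{I\cap J}$, these two variables are independent, each with mean $K'_{I\cap J}$. Hence
$$\mathbb E[F_I(X_1)F_J(X_2)]=\mathbb E\big[(K'_{I\cap J})^2\big]\le\lambda\varepsilon^2\nu_{I\cap J}.$$
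By Markov's inequality, (7) has probability at most $\lambda\nu_{I\cap J}/(\beta^2\nu_I\nu_J\nu_1\nu_2)$. It depends only on the coordinates in $I\cup J\cup\{1,2\}$, where the marginal of $K'$ is at most $\lambda\varepsilon\nu_1\nu_2\nu_{I\cup J}$. Using $\nu_{I\cup J}\nu_{I\cap J}=\nu_I\nu_J$ and summing over $I,J$, we get
$$\mathbb E[K'\mathbf 1_{E_{\rm hi}}]\le\frac{4^k\lambda^2\varepsilon}{\beta^2}\le\frac{\rho\varepsilon}{32\lambda^3}.\tag{8}$$

*(b) One degree is often low.* By (6), Markov's inequality and $\mathbb EF_J(X_2)\le\varepsilon$,
$$\mathbb E\big[K\mathbf 1\{G(X_2)>B\nu_2\}\big]\le\sum_{J\subseteq R}\lambda\varepsilon\nu_2\nu_J\Pr\big(F_J(X_2)>\beta\varepsilon\nu_J\nu_2\big)\le\frac{2^k\lambda\varepsilon}\beta\le\frac\varepsilon{4\lambda}.$$
Lemma 3(i), applied for each $x_R$, gives $\mathbb E[K(1-\omega)]\le\eta\varepsilon+\tau\le\varepsilon/(4\lambda)$. Define two functions of $(v,x_R)$:
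$$q=m_v\big(G(X_2)\le B\nu_2\big),\qquad\zeta=\mathbb E\big[K\omega\mathbf 1\{G(X_2)\le B\nu_2\}\mid v,x_R\big].$$
We have shown that $\mathbb E\zeta\ge\varepsilon/(2\lambda)$. Also $\zeta\le\bar K$ and $\zeta\le wq$, so $\zeta\le(\bar Kq^2)^{1/3}w^{2/3}$. Hölder's inequality gives
$$\mathbb E[\bar Kq^2]\ge\varepsilon/(8\lambda^3).\tag{9}$$

*(c) Both degrees are often low.* Fix $(v,x_R)$. By symmetry of $m_v$, the events $\{G(X_1)\le B\nu_1'\}$ and $\{G(X_2)\le B\nu_2'\}$ each have $m_v$-measure at least $q$.

If $m_v(G(X_1)>4B\nu_1')\le q/2$, then $m_v(E_{\rm lo})\ge q/2$. Otherwise (4) gives measure at least $\rho q^2/2$ to the event $\{B\nu_1'<G(X_1)\le4B\nu_1'\}$, which lies in $E_{\rm lo}\cup E_{\rm hi}$. In both cases,
$$m_v(E_{\rm lo})+m_v(E_{\rm hi})\ge\rho q^2/2.$$

Multiply by $\bar K$ and integrate. By (8) and (9), the kernel $K''=K'\mathbf 1_{E_{\rm lo}}$ has mass at least $\rho\varepsilon/(32\lambda^3)\ge\varepsilon/(4B)$.

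It remains to check the marginals. Let $J\subseteq R$ and $i\in\{1,2\}$. The marginal $K''_{J\cup\{i\}}$ is at most $F_J(x_i)$. It vanishes when $F_J(x_i)>4B\varepsilon\nu_J\nu_i'$, because then no completion of $(x_i,x_J)$ lies in $E_{\rm lo}$. So $K''$ satisfies (6) for $\nu'$, with parameter $4B\le C_k\Gamma\lambda^5$. This proves the claim.

**Step 3: equalization.** If the entries of $\nu$ are not all $\varepsilon^{-1/k}$, then one is larger and another is smaller. Step 2, applied to these two positions, sets one of them equal to $\varepsilon^{-1/k}$.

After at most $k-1$ transfers, the constant vector is $\lambda$-attainable, where $\lambda$ is at most $C_k$ times a power of $\Gamma$ depending only on $k$. Choose the constants so that $\Lambda\ge\lambda^{2k}$. The resulting kernel has mass at least $\varepsilon/\Lambda$. For nonempty $J$ it satisfies
$$K_J\le\lambda^2\varepsilon^{-|J|/k}\,\mathbb EK\le n^{|J|}\,\mathbb EK,$$
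because $\varepsilon\ge\lambda^{2k}n^{-k}$. □

### 6.4 Uniform sampling

**Proof of Lemma 2** We draw the sample in two stages, so that a union bound over finitely many patterns is available.

**A finite net.** Put $\tau=N^{-k}/16$. By Haussler (1995), $\mathcal S$ contains a $\tau$-net for the distance $\Pr(S\triangle S')$ with at most $e(V+1)(2e/\tau)^V\le e^{C_ku}$ members. For each member $S_0$, fix a kernel $K^0$ as in the hypothesis. Its mass $m_0$ is at least $16\tau$.

**First stage.** Draw $k$ independent pools, each of $H=N^{2k+2}$ examples. Let $Q$ be the product of their empirical measures. With probability at least $1-\delta/2$, the following hold for every $S_0$ in the net.

1. At all pool points, every marginal of $K^0$ under $Q$ is within $\tau$ of its population value.
2. $Q(S_0\setminus S)\le\Pr(S_0\setminus S)+\tau$ for all $S\in\mathcal S$.

For the first statement, condition on the coordinates being fixed. Each other point changes the marginal by at most $1/H$. McDiarmid's inequality bounds the failure probability by $2e^{-2H\tau^2/k}$, and there are at most $2^kH^k$ marginal values per kernel.

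For the second, cyclic shifts of the indices express $Q$ as an average of empirical measures of $H$ independent tuples. The expected supremum deviation is therefore at most $C\sqrt{V/H}\le\tau/2$, by the standard VC bound. McDiarmid's inequality bounds the failure probability by $e^{-H\tau^2/(2k)}$.

Since $H\tau^2=N^2/256$ and $N\ge A_ku$, the union of these failure events has probability at most $\delta/2$ for large $A_k$.

Fix pools with both properties. For $S\in\mathcal S$, choose $S_0$ within distance $\tau$, and consider the array $K=K^0\mathbf 1_S$ on the pools. Under $Q$, its mass is at least $m_0-3\tau\ge m_0/2$, and its $J$-marginal is at most $2n^{|J|}m_0$. By Sauer's lemma there are at most $e^{C_ku}$ pairs $(S_0,K)$.

**Second stage.** One pool at a time, retain $N_0=\lfloor N/k\rfloor$ points chosen uniformly without replacement. We maintain, after $j$ pools have been reduced,
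$$\text{mass}\ge2^{-j-1}m_0,\qquad J\text{-marginal}\le2^{j+1}n^{|J|}m_0\quad\text{for all }J.\tag{10}$$
This holds for $j=0$. Consider the reduction of pool $j+1$. Marginals with $j+1\in J$ do not change.

For $j+1\notin J$, write $B=2^{j+1}n^{|J|}m_0$. The new marginal is the average of $N_0$ draws from numbers in $[0,nB]$ whose mean is at most $B$. Chernoff bounds remain valid without replacement (Hoeffding 1963), so this average exceeds $2B$ with probability at most $e^{-N_0/(3n)}$.

Similarly, the new mass is an average of draws from numbers in $[0,2^{j+1}nm_0]$ whose mean is at least $2^{-j-1}m_0$. It falls below $2^{-j-2}m_0$ with probability at most $e^{-N_0/(8\cdot4^{j+1}n)}$.

Take a union bound over arrays, stages and marginal values. The total failure probability is at most $\exp(C_ku-N/(C_kn))$, which is at most $\delta/2$ for large $A_k$.

**Conclusion.** Unconditionally, the retained points have the law of $k$ consecutive blocks of $N_0$ training examples. By (10), a fraction at least $2^{-k-1}m_0$ of the tuples with one point from each block lies in $S$. Also $m_0\ge\Pr(S_0)/\Lambda\ge\Pr(S)/(2\Lambda)$. These tuples form at least a fraction $(2k)^{-k}$ of all increasing tuples. Hence $\epsilon_N(\mathbf 1_S)\ge(4k)^{-k}\Pr(S)/(4\Lambda)$. □

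## 7 Synthetic examples and lower bounds

In this section the learner sees $N$ examples and the noise-free labels of all tuples. It may output any predictor.

**Theorem 3** *(a) For all $k\ge2$, all signs $\sigma$ and all $N\ge V\ge2$, there are a symmetric log-concave distribution and a class of signed-sum rules, with VC dimension at most $V$ and rank two, such that every learner has expected error at least $\frac1{16\,k!}\big(\frac V{8N}\big)^k$ for some target in the class.*

*(b) Consider the rules $\mathbf 1\{M(x-x')^2>1\}$, $M\ge0$, on the line. Under the log-concave density $e^{-x}\mathbf 1\{x>0\}$, every learner has expected error at least $1/(40N)$ for some $M$. The same holds under the symmetric density $\frac12(1+|x|)^{-2}$.*

**Proof** (a) Let $x=(s,g)$, where $s$ is uniform on $[-\frac12,\frac12]$ and $g\sim\mathcal N(0,I_V)$ is independent of $s$. Put $a=V/(8N)$. On a signed sum $(s,g)$, define
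$$h_\theta(s,g)=\mathbf 1\{s>k/2-a,\ \theta^\top g>0\}.$$
Draw the target $\theta$ from $\mathcal N(0,I_V)$.

Call an example *extreme* if $|s|>\frac12-a$. Every tuple containing a non-extreme example has label zero. The expected number of extreme examples is $V/4$. So, with probability at least $1/2$, their Gaussian parts span a subspace $E$ of dimension at most $V/2$.

Obtain $\theta'$ from $\theta$ by negating its component orthogonal to $E$. Given the examples, $\theta'$ has the same law as $\theta$ and produces the same labels. The learner's expected error is therefore at least half the expected disagreement between $h_\theta$ and $h_{\theta'}$.

This disagreement equals $(a^k/k!)\,\angle(\theta,\theta')/\pi$. When $\dim E\le V/2$, the angle is at least $\pi/2$ with probability at least $1/2$. Multiplying these factors gives $a^k/(16\,k!)$.

(b) Compare $M=0$ with $M=t^{-2}$. For the exponential density take $t=\log(2N)$. All examples lie in $[0,t]$ with probability at least $1/2$, and the two rules disagree with probability $1/(2N)$.

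For the symmetric density take $t=4N$. All examples lie in $[-2N,2N]$ with probability at least $1/2$, and the rules disagree with probability at least $\frac12\Pr(|x|>t)\ge1/(10N)$.

On these events the two targets give identical labels. For one of them, the expected error is at least a quarter of the disagreement probability. □

*Remark 5* The rules in (a) have bounded rank, so Corollary 1 matches this lower bound up to powers of $\log N$ for every fixed $k$.

*Remark 6* The factor multiplying $\epsilon_N$ in (1) must grow with $N$. Take the density $\frac12e^{-|x|}$ and the single loss $\mathbf 1\{|x-x'|>t\}$. Put $s=\log(2N)$ and $t=(2-\eta)s$, where $0<\eta<1$. Then
$$\epsilon=(1+t/2)e^{-t}\ge(2N)^{-2+\eta}.$$
Pairs inside $[-s,s]^2$ contribute at most $\frac12\eta se^{-t}\le\eta\epsilon$ to this risk. The whole sample lies in $[-s,s]$ with probability at least $1/2$. By Markov's inequality, $\epsilon_N\le4\eta\epsilon$ with probability at least $1/4$. Since $\eta$ is arbitrary, no bound $\epsilon\le C\epsilon_N+N^{-2+o(1)}$ with constant $C$ holds with high probability. In particular, Theorem 1 cannot be obtained by showing that the U-statistic is within a constant factor of its mean.

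## 8 Conclusion and discussion

Under symmetric log-concave data, training on all pairs squares the VC rate for rules that depend on differences. Training on all $k$-tuples raises it to the $k$th power for signed-sum rules. These statements hold for noise-free labels and for independent Massart noise, up to the factor $\Gamma^{a_k}$ and logarithms. The gain comes from the many ways in which one difference can be represented, and it needs no curvature of the loss.

Three questions remain open. We do not know whether the factor $d$ in Theorem 2 is necessary for general log-concave measures. Our exponent $a_k$ grows exponentially with $k$, and we have no matching lower bound. Finally, it would be useful to find the corresponding law for general VC classes of triplet rules, which depend on two differences that share an example.
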